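\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\peq}{p_{eq}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{One Latent Variable Reproduces the Equilibrium Density and the Linear Response of a Partially Resolved Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many latent variables a reduced model needs in order to reproduce both the equilibrium statistics and the sensitivities of a larger system. We consider a diffusion of any dimension that converges to equilibrium in total variation, with a smooth positive marginal density and an integrable score in $n\ge1$ resolved variables. We fix finitely many smooth bounded forcing fields on these variables. We prove that a smooth elliptic diffusion with one latent variable has exactly the same resolved equilibrium density and exactly the same linear response operator, for all bounded observables of the resolved variables and at all times. If the underlying Fisher information is finite, that of the model need not exceed it by more than an arbitrarily small amount. The latent variable cannot be dropped in general. We also characterize the response operators that can occur. These are existence results, and the coefficients of the model are not uniformly bounded or uniformly elliptic.
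\end{abstract}

\section{Introduction}

A reduced model follows a few resolved variables of a complex system. It is usually expected to give their equilibrium distribution, and to predict how this distribution changes under external forcing. These two requirements can conflict. Majda and Gershgorin \cite{mg} showed that a family of imperfect models may recover the equilibrium statistics while every such member has the wrong sensitivity. This is known as an information barrier, and it can only be removed by enlarging the family.

Motivated by this issue, Harlim, Li and Zhang \cite{hlz} proposed to estimate the parameters of an It\^o diffusion by fitting ``essential statistics'' of the linear response operator. They established consistency in examples where the model has the same form as the truth, and left model error for later study. A numerical scheme was given in \cite{zlh}. The method was applied to imperfect models, possibly with auxiliary variables, in \cite{zhl}. This program raises a question that comes before any choice of parameterization. \emph{Is there a low-dimensional diffusion with the correct equilibrium density and the correct response, and how many auxiliary variables does it need?}

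Earlier work suggests that the number should grow with the complexity of the response. The order-$m$ rational approximation in \cite{hlz} is a linear system of size $mn$. Markovian embeddings of generalized Langevin equations also add variables as the order increases \cite{lbl,bhw}. For exact linear completions, the minimal number of variables is the rank of a Hankel matrix (see, e.g., \cite{churilov}), and a kernel that is not rational has no finite linear realization. Among nonlinear models, the mimicking theorem \cite{gyongy} reproduces the one-time marginals of a given process, but its coefficients change when the forcing changes. Sums of diffusions give certain scalar marginals together with multi-exponential correlations \cite{bss}. Recent score-based models preserve the equilibrium density and calibrate a state-dependent mobility to selected lagged correlations \cite{giorgini}. We are not aware of an exact reduction of the response whose dimension is independent of the underlying system.

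The main goal of this paper is to show that one latent variable is enough, under the assumptions of Definition~\ref{def:system} and for any finite family of bounded forcing fields. The agreement is exact, and it holds for the first-order change of the entire resolved density, not only for the mean and variance. It requires neither scale separation nor a rate of mixing, and it costs arbitrarily little additional Fisher information.

The proof uses several classical tools. We conjugate a simple flow by volume-preserving diffeomorphisms, following Anosov and Katok \cite{ak}, and we use the approximation theorem of Brenier and Gangbo \cite{bg}. We produce gradients with a given distribution by lamination, as in the theory of microstructure \cite{muller}. These tools give only approximate models. To pass to an exact one, we measure a response by the smallest conjugate variable that produces it in \emph{any} stationary process. The error of an approximate model is small in this norm, so it can be cancelled cheaply in a new range of the latent variable.

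In Section~2 we set up the linear response of the resolved variables. Section~3 states the results, and Section~4 constructs the model. Section~5 discusses consequences and limitations. Two approximation lemmas are proved in the Appendices.

\section{Linear response of the resolved variables}

Consider a stationary diffusion
\begin{equation}\label{sde}
dz=a(z)\,dt+b(z)\,dW_t,\qquad z=(x,y)\in\R^n\times\R^N,
\end{equation}
where $x$ is resolved, $y$ is latent, $n\ge1$ and $N\ge0$.

\begin{definition}\label{def:system}
Let $1\le q<\infty$. We call \eqref{sde} a \emph{$q$-system} if:
\begin{enumerate}
\item it has a positive $C^1$ equilibrium density $\peq$, whose $x$-marginal $p$ is smooth and positive;
\item its transition probabilities converge to $\peq$ in total variation as $t\to\infty$;
\item the \emph{score} $s=-\nabla_x\log\peq$ belongs to $L^q(\peq)$.
\end{enumerate}
A \emph{one-latent model} is a $q$-system with $N=1$, smooth coefficients, and $bb^\top$ positive definite at every point.
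\end{definition}

By Doob's theorem \cite{dpz}, the second condition holds for any non-explosive smooth elliptic diffusion on a connected open set with an invariant probability measure. For instance, the turbulence model in \cite{hlz} is a $q$-system for every $q$. The quantity $\|s\|_2^2$ is the Fisher information of $\peq$ in the resolved directions. The marginal score is $\bar s=-\nabla\log p=\E[s\,|\,x]$.

Throughout the paper we fix linearly independent smooth vector fields $c_1,\dots,c_m$ on $\R^n$, bounded together with their first derivatives. They form the columns of a matrix $c(x)$. The perturbed dynamics are obtained by adding $\delta\,c(x)f(t)$, with $f(t)\in\R^m$, to the drift of $x$. The latent variables are not forced. Spatially constant forcing corresponds to $c=I$.

The fluctuation-dissipation theory (FDT) \cite{hlz,hm} assigns to an observable $A(x)$ the response operator
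\begin{equation}\label{fdt}
k_A(t)=\E\big[A(x(t))\,B(z(0))\big],\qquad B=c^\top s-\nabla\!\cdot c ,
\end{equation}
that is, $B_l=-\nabla_x\cdot(c_l\peq)/\peq$. We have $\E B=0$ and $\E[B\,|\,x]=\bar B:=c^\top\bar s-\nabla\!\cdot c$.

To treat all observables at once, let $P_t$ be the semigroup that evolves relative densities: the initial density $g\peq$ becomes $(P_tg)\peq$ at time $t$. It is a strongly continuous contraction semigroup on $L^q(\peq)$. Let $\Pi$ be the conditional expectation given $x$. Then
\begin{equation}\label{response}
k_A(t)=\int A(x)\,r(t,x)\,p(x)\,dx,\qquad r(t)=\Pi P_tB .
\end{equation}
We call $r$ the \emph{response}. It is a curve in $L^q_0$, the space of mean-zero functions in $L^q(p;\R^m)$, and $r(0)=\bar B$.

Convergence in total variation gives $\|P_tg\|_1\to0$ for bounded $g$ of mean zero. By interpolation and density,
\begin{equation}\label{decay}
\|P_tg\|_q\to0\quad\text{for every } g\in L^q(\peq) \text{ of mean zero}.
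\end{equation}

\section{The realization problem}

We look for a one-latent model with prescribed $p$ and $r$. Quantities that belong to the model carry a tilde.

\begin{theorem}\label{thm:main}
Consider any $q$-system, with marginal $p$, score $s$ and response $r$, and let $\eps>0$. There is a one-latent model with the following properties.
\begin{enumerate}
\item[(a)] Its $x$-marginal is $p$, and $\tilde r(t)=r(t)$ for all $t\ge0$.
\item[(b)] $\|\tilde s\|_q\le\|s\|_q+\eps$.
\item[(c)] Any finite list of unperturbed statistics $\E\prod_iA_i(x(t_i))$, fixed in advance with bounded continuous $A_i$, is reproduced to within $\eps$.
\item[(d)] For bounded smooth $f$, the perturbed model does not explode. If it starts at equilibrium, its $x$-marginal satisfies, for each $t$,
\[
\Big\|\tilde p^{\,\delta}(t)-p-\delta\,p\int_0^t r(t-t')\cdot f(t')\,dt'\Big\|_{L^1(dx)}=o(\delta)\qquad(\delta\to0).
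\]
\end{enumerate}
\end{theorem}

By (a), $\tilde k_A=k_A$ for every bounded $A$, and for every $A\in L^2(p)$ when $q=2$. Hence all essential statistics agree, at every lag and to every order at which they exist. Part (d) shows that the FDT formula gives the actual sensitivity of the model.

The next result describes which responses can be prescribed, without reference to an underlying system.

\begin{theorem}\label{thm:char}
Let $p$ be a smooth positive probability density on $\R^n$.
\begin{enumerate}
\item[(a)] Suppose that $\bar s\in L^1(p)$. A curve $r:[0,\infty)\to L^1_0$ is the response of a $1$-system with marginal $p$ if and only if it is continuous, $r(0)=\bar B$, and $\|r(t)\|_1\to0$ as $t\to\infty$.
\item[(b)] Suppose that $\bar s\in L^2(p)$, and let the components of $A\in L^2(p;\R^l)$ be linearly independent modulo constants. A function $k:[0,\infty)\to\R^{l\times m}$ equals $\E[A(x(t))B(z(0))^\top]$ for a $2$-system with marginal $p$ if and only if $k(0)=\E_p[A\bar B^\top]$ and $k$ is the restriction to $[0,\infty)$ of the Fourier transform of an integrable function.
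\end{enumerate}
In both cases the system can be chosen to be a one-latent model with property (d) of Theorem~\ref{thm:main}.
\end{theorem}

In particular, every stable rational approximation with the correct value at $t=0$ is realized exactly with one latent variable, whatever its order. The following example, of the type used in \cite{mg}, shows that one is the optimal number.

\begin{proposition}
For every $n\ge1$ there is a linear system with $N=1$ whose marginal and mean response to constant forcing are not reproduced by any system with $N=0$.
\end{proposition}

\begin{proof}
Let $dx_1=(x_1-2y)\,dt+dW_1$ and $dy=(2x_1-3y)\,dt+dW_0$, and let $x_2,\dots,x_n$ be independent Ornstein--Uhlenbeck processes. For $c=e_1$ and $A=x_1$, the response operator is the first diagonal entry of the exponential of the drift matrix, $k_A(t)=(1+2t)e^{-t}$. Thus $k_A(1/2)>1.2$. A system with $N=0$ and the same Gaussian marginal has $\tilde B=x_1/\E x_1^2$. The Cauchy--Schwarz inequality then gives $|\tilde k_A(t)|\le1$.
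\end{proof}

\section{Construction of the model}

In this section $p$ and $q$ are fixed, and $\bar s\in L^q(p)$.

\subsection{A norm on responses}

\begin{definition}
A \emph{representation} consists of a measurable measure-preserving flow $\tau_t$ on a standard probability space $Z$, a random variable $X$ with density $p$, and a mean-zero $\beta\in L^q(Z;\R^m)$. Its response is $r(t,x)=\E[\beta\,|\,X\circ\tau_t=x]$, $t\ge0$. We write $\|r\|_*$ for the infimum of $\|\beta\|_q$ over all representations with response $r$.
\end{definition}

Jensen's inequality gives $\sup_t\|r(t)\|_q\le\|r\|_*$. A stationary Markov process with marginal $p$ gives a representation through the shift on its path space, so
\begin{equation}\label{taut}
\|\Pi P_\cdot\, g\|_*\le\|g\|_q\qquad\text{when }\E g=0 .
\end{equation}

Representations can be mixed. Suppose that $r=\int r_\alpha\,\nu(d\alpha)$ for a measurable family of representations, and let $M=\int\|\beta_\alpha\|_q\,\nu(d\alpha)<\infty$. Choose a time-independent index $\alpha$ with law $\|\beta_\alpha\|_q\,\nu(d\alpha)/M$, and put $\beta=M\beta_\alpha/\|\beta_\alpha\|_q$. This represents $r$, and therefore
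\begin{equation}\label{mix}
\|r\|_*\le\int\|\beta_\alpha\|_q\,\nu(d\alpha).
\end{equation}
In particular, $\|\cdot\|_*$ is a countably subadditive norm, and the curves on which it is finite form a Banach space.

For a real function $\chi$ on $\R$, let $\|\chi\|_W$ be the least total mass of a positive measure $\nu$ such that $\chi(t)=\int\cos(\omega t+\alpha)\,\nu(d\omega,d\alpha)$. This quantity is invariant under dilations of $t$. Let $\cD=C_c^\infty([0,\infty);L_0^q)$; its elements need not vanish at $t=0$.

\begin{lemma}\label{lem:norm}
\begin{enumerate}
\item[(i)] $\|\chi r\|_*\le\pi\|\chi\|_W\|r\|_*$.
\item[(ii)] If $\chi=0$ on $[0,T]$, then $\|\chi r\|_*\le\pi\|\chi\|_W\|r(T+\cdot)\|_*$.
\item[(iii)] If $r\in\cD$ is supported in $[0,T]$, then $\|r\|_*\le C_T\|r\|_{C^2([0,T];L^q)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a representation of $r$. Adjoin an independent uniform angle $\theta$ that rotates with speed $\omega$, and an independent constant sample $X^\circ$ of $p$. Put $X'=X$ if $\cos\theta>0$ and $X'=X^\circ$ otherwise, and put $\beta'=\pi\beta\cos(\theta-\alpha)$. The part involving $X^\circ$ contributes nothing to the response, because $\E\beta=0$. Since
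\[
\frac12\int_0^{2\pi}\cos(\theta-\alpha)\,\one_{\{\cos(\theta+\omega t)>0\}}\,d\theta=\cos(\omega t+\alpha),
\]
the new response is $\cos(\omega t+\alpha)\,r(t)$. Now \eqref{mix} gives (i).

If $\beta$ represents $r(T+\cdot)$, the response of $\beta\circ\tau_T$ agrees with $r$ on $[T,\infty)$. Thus (ii) follows from (i).

For (iii), write $r(t)=\int_0^\infty\cos(\omega t)\,g_\omega\,d\omega$. Two integrations by parts give $\|g_\omega\|_q\le C_T\|r\|_{C^2}/(1+\omega^2)$. The constant curve $g_\omega$ is represented by the trivial flow with $\beta=g_\omega(X)$. The preceding construction and \eqref{mix} finish the proof.
\end{proof}

Let $\cR_q$ be the closure of $\cD$ in $\|\cdot\|_*$. The next lemma is the key estimate. It converts convergence of semigroups on bounded time intervals into control of this norm.

\begin{lemma}\label{lem:comp}
Let $P_t$ and $P^k_t$ be the semigroups of stationary Markov processes on the same probability space, with the same resolved variable of density $p$. Let $g\in L^q$ have mean zero.
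\begin{enumerate}
\item[(i)] If $\|P_tg\|_q\to0$, then $\Pi P_\cdot\, g\in\cR_q$.
\item[(ii)] If $P_t^k\to P_t$ strongly for every $t$, then, with an absolute constant $C_0\ge1$,
\[
\limsup_{k\to\infty}\|\Pi P^k_\cdot g-\Pi P_\cdot\, g\|_*\le C_0\inf_{T>0}\|P_Tg\|_q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(\R)$ equal to one on $[-1,1]$, and set $\chi_T(t)=\chi(t/T)$. For a probability density $\varphi\in C_c^\infty(0,\infty)$, put $g^\varphi=\int\varphi(t')P_{t'}g\,dt'$. Then
\begin{equation}\label{split}
\Pi P_tg=\chi_T\,\Pi P_tg^\varphi+\chi_T\,\Pi P_t(g-g^\varphi)+(1-\chi_T)\,\Pi P_tg .
\end{equation}
The first term belongs to $\cD$, because $P_tg^\varphi=\int\varphi(t'-t)P_{t'}g\,dt'$. By \eqref{taut} and Lemma~\ref{lem:norm}, the norms of the other two terms are at most $C\|g-g^\varphi\|_q$ and $C\|P_Tg\|_q$. Since $g^\varphi\to g$ as $\varphi$ concentrates at zero, (i) follows.

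For (ii), write \eqref{split} also for $P^k$, with the same $T$ and $\varphi$. By dominated convergence the first terms converge in $C^2$, and hence in $\|\cdot\|_*$. The bounds on the other two terms converge to the bounds for $P$. The upper limit is therefore at most $2C(\|g-g^\varphi\|_q+\|P_Tg\|_q)$. Let $\varphi$ concentrate at zero and take the infimum over $T$.
\end{proof}

By \eqref{decay}, the response of every $q$-system belongs to $\cR_q$.

\subsection{Representations that come from a score}

The conjugate variable of a diffusion has the special form \eqref{fdt}. We next show that errors vanishing at $t=0$ can be approximated by representations compatible with this form.

\begin{lemma}\label{lem:corr}
There is a constant $C_c$, depending only on $c$ and $p$, with the following property. Let $e\in\cR_q$ with $e(0)=0$, and let $\eps>0$. Then there are a flow, a variable $X'$ with density $p$, and an $\R^n$-valued variable $\xi'$ such that
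\[
\E[\xi'\,|\,X']=0,\qquad \|\xi'\|_q\le C_c(\|e\|_*+\eps),
\]
and the response $e'$ of $c(X')^\top\xi'$ belongs to $\cR_q$ and satisfies $\|e'-e\|_*\le\eps$.
\end{lemma}

\begin{proof}
Represent $e$ by $(X,\beta)$ with $\|\beta\|_q\le\|e\|_*+\eps$. Adjoin an independent fair coin and an independent sample $X^\circ$ of $p$, and redraw both at the times of a Poisson process of rate $\lambda$. Put $X'=X$ on heads and $X'=X^\circ$ on tails. The matrix $G=\int c^\top c\,p\,dx$ is invertible, since the fields are linearly independent. Define
\[
\xi'=4\cdot\one_{\rm tails}\;c(X^\circ)\,G^{-1}\beta .
\]
The bound on $\|\xi'\|_q$ is clear, and $\E[\xi'\,|\,X']=0$ because $\E\beta=0$. For the same reason, the event that nothing is redrawn in $(0,t]$ contributes nothing to the response. On the complementary event, averaging over the initial coin and sample replaces $c(X')^\top\xi'$ by $2\beta$, and the coin at time $t$ shows heads with probability $1/2$. Hence $e'(t)=(1-e^{-\lambda t})e(t)$, which lies in $\cR_q$ by Lemma~\ref{lem:norm}.

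It remains to show that $\|e^{-\lambda t}e\|_*\to0$ as $\lambda\to\infty$. Since $\|e^{-\lambda|t|}\|_W=1$, we may replace $e$ by an approximation in $\cD$. Subtracting a cutoff times its small initial value, we may assume that it still vanishes at zero. Then $e=te_1$ with $e_1\in\cD$, and $\big\||t|e^{-\lambda|t|}\big\|_W=C/\lambda$.
\end{proof}

\subsection{Approximate models on a slab}

Given a representation $(Z,\tau_t,X,\beta)$ and $T>0$, we define a \emph{renewal process} on $[0,T)\times Z$. The clock $\theta$ advances with unit speed. When it reaches $T$, it returns to zero and the label $\zeta\in Z$ is redrawn independently. With respect to the product probability measure, the semigroup is
\begin{equation}\label{renewal}
Q_tg(\theta,\zeta)=
\begin{cases}
g(\theta-t,\zeta),&\theta\ge t,\\
\int_Z g\big((\theta-t)\bmod T,\zeta'\big)\,d\zeta',&\theta<t .
\end{cases}
\end{equation}
Extend any variable on $Z$ to this space by evaluating it at $\tau_\theta\zeta$. This preserves joint laws. Since $\beta$ has mean zero for each $\theta$,
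\begin{equation}\label{fejer}
\Pi Q_t\beta=\Lambda_T(t)\,r(t),\qquad Q_T\beta=0,\qquad \Lambda_T(t)=(1-|t|/T)_+ .
\end{equation}
We have $\|\Lambda_T\|_W=1$. For $r\in\cD$ and large $T$, we also have $r-\Lambda_Tr=tr/T$. By Lemma~\ref{lem:norm} and density,
\begin{equation}\label{fejerconv}
\|r-\Lambda_Tr\|_*\to0\quad\text{as }T\to\infty,\qquad r\in\cR_q .
\end{equation}

We now move this process to the slab $\Omega=\R^n\times(0,1)$. Call a smooth positive density $\rho(x,y)$ on $\Omega$ \emph{admissible} if its $x$-marginal is $p$ and $\rho=p(x)$ outside a compact subset of $\Omega$. We use generators of the form
\begin{equation}\label{gen}
\cL g=V_0\cdot\nabla g+\sum_{i=1}^k\rho^{-1}\nabla\cdot\big(\rho V_i\,V_i\cdot\nabla g\big),\qquad \nabla\cdot(\rho V_0)=0 .
\end{equation}
Suppose that the fields $V_i$ and the drift, extended by zero, are smooth on $\R^{n+1}$ and bounded with all their derivatives. Then the diffusion stays in $\Omega$, and its transition semigroup preserves $C_b^2$. Integration by parts shows that $\rho$ is invariant, and that $P_t$ is the transition semigroup of \eqref{gen} with $V_0$ replaced by $-V_0$.

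A \emph{block} is an admissible density together with a generator \eqref{gen} whose fields are smooth and compactly supported in $\Omega$. Its score, conjugate variable and response are defined as in Section~2. A block need not be elliptic or ergodic. The next two lemmas are proved in the Appendices.

\begin{lemma}\label{lem:score}
Let $\xi\in L^q(\Omega,p\,dx\,dy;\R^n)$ satisfy $\int_0^1\xi\,dy=\bar s$, and let $\eps>0$. There are an admissible density $\rho$, with score $s$, and a measure space isomorphism $\sigma:(\Omega,\rho)\to(\Omega,p\,dx\,dy)$ that preserves $x$, such that $\|s-\xi\circ\sigma\|_q<\eps$.
\end{lemma}

\begin{lemma}\label{lem:dyn}
Let $\rho$ be admissible. Suppose that a semigroup on $L^q(\Omega,\rho)$ is obtained from \eqref{renewal}, with $Z$ atomless, by a measure space isomorphism. Then it is the strong limit, locally uniformly in $t$, of semigroups of blocks with density $\rho$.
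\end{lemma}

Combining them, we obtain approximate models.

\begin{proposition}\label{prop:block}
Consider a flow with variables $X$ and $\xi\in L^q$, where $X$ has density $p$ and $\E[\xi\,|\,X]=\bar s(X)$. Let $r$ be the response of $\beta=c(X)^\top\xi-\nabla\!\cdot c(X)$. For all $T,\eps>0$ there is a block whose response $r^b$, score $s$ and conjugate variable $B$ satisfy
\[
\|r^b-\Lambda_Tr\|_*<\eps,\qquad \|P_TB\|_q<\eps,\qquad \|s\|_q<\|\xi\|_q+\eps .
\]
Finitely many statistics as in Theorem~\ref{thm:main}(c) can also be made $\eps$-close to those of the renewal process.
\end{proposition}

\begin{proof}
Adjoin to $Z$ an independent uniform variable that is constant in time. The conditional measures of $[0,T)\times Z$ given $X$ are then atomless. By Rokhlin's theorem \cite{rokhlin}, this space is isomorphic to $(\Omega,p\,dx\,dy)$ in such a way that $X$ becomes $x$.

Apply Lemma~\ref{lem:score} to $\xi$ with tolerance $\eta$, and transport $Q_t$ and $\beta$ to $(\Omega,\rho)$. Then \eqref{fejer} still holds, $\|s\|_q\le\|\xi\|_q+\eta$, and $\|B-\beta\|_q\le\|c\|_\infty\eta$. By \eqref{taut},
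\[
\|\Pi Q_\cdot B-\Lambda_Tr\|_*\le\|c\|_\infty\eta,\qquad \|Q_TB\|_q\le\|c\|_\infty\eta .
\]
Lemma~\ref{lem:dyn} gives blocks with $P^k_t\to Q_t$. Lemma~\ref{lem:comp}(ii) proves the estimates when $\eta$ is small and $k$ is large. A multi-time statistic is obtained by composing finitely many semigroup operators and bounded multiplication operators, so it converges as well.
\end{proof}

\subsection{From approximate to exact models}

\begin{proposition}\label{prop:exact}
Every $r\in\cR_q$ with $r(0)=\bar B$ is the response of a one-latent model with marginal $p$ and score in $L^q$. The model satisfies Theorem~\ref{thm:main}(d).
\end{proposition}

\begin{proof}
\emph{Step 1: stacking blocks.} Fix $0<w<1$. Put $w_1=1-w$, $w_j=2^{1-j}w$ for $j\ge2$, and $u_j=w_1+\dots+w_j$, so that $u_j\uparrow1$. We place the $j$th block on $\R^n\times(u_{j-1},u_j)$ by rescaling $y$, and give it mass $w_j$. Near each interface the density equals $p(x)$. The blocks therefore define a smooth positive density $\rho$ on $\Omega$ with marginal $p$. Let $B$ be its conjugate variable, $\cL_j$ the rescaled generators, and $\Omega_j=\R^n\times(0,u_j)$.

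We connect the blocks by weak diffusion. Choose $\vartheta_j\in C^\infty(\R)$ that is positive on $(0,u_j)$ and zero elsewhere. Choose a smooth $d(x)>0$ such that $d$ and $d^2\nabla\log p$ are bounded with all their derivatives. A locally finite sum of bump functions with sufficiently small coefficients has this property. Set
\[
\Delta_jg=\rho^{-1}\nabla\cdot\big(\rho\,d(x)^2\vartheta_j(y)^2\nabla g\big),\qquad
\cL^{(j)}=\sum_{i\le j}(\cL_i+\kappa_i\Delta_i),\qquad \kappa_i>0 .
\]
The operator $\cL^{(j)}$ depends only on the first $j$ blocks. Its diffusion is elliptic in the invariant connected set $\Omega_j$ and is frozen outside it. Until the later blocks are chosen, we use the density $p(x)$ there.

Let $P^{(j)}_t$ be its semigroup, and define
\[
r_j(t)=\Pi P_t^{(j)}(B\one_{\Omega_j}),\qquad e_j=u_jr-r_j,\qquad r_0=e_0=0 .
\]
The function $B\one_{\Omega_j}$ has mean zero. By Doob's theorem it decays as in \eqref{decay}. Lemma~\ref{lem:comp}(i) gives $e_j\in\cR_q$. Also $r_j(0)=u_j\bar B$, so $e_j(0)=0$.

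\emph{Step 2: cancelling the error.} Suppose that $j$ blocks have been chosen, and write $v=w_{j+1}$. Apply Lemma~\ref{lem:corr} to $e_j$ with tolerance $v$, obtaining $X'$, $\xi'$ and $e'$. By \eqref{fejerconv}, choose $T$ with $\|e'-\Lambda_Te'\|_*\le v$. Put
\[
\xi=\bar s(X')+\xi'/v .
\]
The corresponding response is $\bar r+e'/v$, where $\bar r$ is the response of $\bar B(X')$, so that $\|\bar r\|_*\le\|\bar B\|_q$. Take block $j+1$ from Proposition~\ref{prop:block}, with tolerance $v/(2C_0)$. Before rescaling, its response $r^b$ and score $s_{j+1}$ satisfy
\begin{equation}\label{blockbounds}
\|vr^b-e_j\|_*\le v\,(\pi\|\bar B\|_q+3),\qquad
\|s_{j+1}\|_q\le\|\bar s\|_q+C_c\Big(\frac{\|e_j\|_*}{v}+1\Big)+1 .
\end{equation}

If $\kappa_{j+1}$ were zero, the new response would be $r_j+vr^b$. Moreover, the $L^q$ norm of the evolved function $B\one_{\Omega_{j+1}}$ would have limit at most $v/(2C_0)$ as $t\to\infty$. As $\kappa_{j+1}\to0$, the solutions of the stochastic equations converge in probability, so the semigroups converge strongly. By Lemma~\ref{lem:comp}(ii), for all sufficiently small $\kappa_{j+1}>0$,
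\[
\|r_{j+1}-r_j-vr^b\|_*\le v .
\]
Since $e_{j+1}=e_j+vr-(r_{j+1}-r_j)$, we conclude that
\begin{equation}\label{errorbound}
\|e_{j+1}\|_*\le C_1w_{j+1},\qquad C_1=\|r\|_*+\pi\|\bar B\|_q+4 .
\end{equation}
For $j\ge2$ this gives $\|e_j\|_*/w_{j+1}\le2C_1$. By \eqref{blockbounds}, the norms $\|s_j\|_q$ are bounded, and the score $\tilde s$ of $\rho$ satisfies
\begin{equation}\label{scorebound}
\|\tilde s\|_q^q=\sum_jw_j\|s_j\|_q^q<\infty .
\end{equation}

We impose two more smallness conditions on the $\kappa_i$. First, $\Theta=\sum_i\kappa_i\vartheta_i^2$ must converge in $C^\infty(\R)$. Second, once block $j+1$ is chosen, with $j\ge1$, take a smooth nonincreasing $\psi_j(y)$ that equals one for $y\le u_j$ and drops to zero before $y$ reaches the support of $\cL_{j+1}$ or the level $u_{j+1}$. We require $\|\kappa_i\Delta_i\psi_j\|_\infty\le2^{-i}$ for all $j<i$. Each $\kappa_i$ is subject to finitely many conditions.

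\emph{Step 3: the limit does not explode.} The generator $\cL=\sum_i(\cL_i+\kappa_i\Delta_i)$ has smooth coefficients and is elliptic on $\Omega$. By construction, $|\cL\psi_j|\le2^{-j}$. Near $y=0$ only the operators $\Delta_i$ act, and $\Theta$ vanishes to infinite order at zero. Let $U(y)$ be the sum of $\sum_j(1-\psi_j)$ and of $-\log y$ cut off near zero. Then $U\to\infty$ at both ends of $(0,1)$, while $\cL U$ is bounded.

The forcing does not act on functions of $y$. Hence $y$ cannot reach $0$ or $1$ in finite time, with or without forcing. While $y$ stays in a compact interval, all coefficients are bounded, so $x$ cannot explode either.

\emph{Step 4: invariance and differentiability.} Let $S^\delta(t,t')$ be the evolution operator for densities of the perturbed model, and let $\cL^*$ be the Fokker--Planck operator. Testing the backward equation against $g\in C_c^\infty(\Omega)$ gives
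\[
S^\delta(t,0)g-g=\int_0^tS^\delta(t,t')\big[\cL^*g-\delta\,\nabla_x\cdot(cf(t')g)\big]\,dt' .
\]
Take $g=\rho\,\psi_j(y)\,\chi_1(y/\eta)\,\chi_2(x/R)$. Here $\chi_1$ vanishes near zero and equals one on $[1,\infty)$, and $\chi_2$ is a cutoff equal to one near the origin. For large $R$ and small $\eta$, the function $g/\rho$ is constant near the support of each $\cL_i$, so only the $\Delta_i$ contribute to $\cL^*g$.

Let $R\to\infty$, then $\eta\to0$, then $j\to\infty$. The bounds in Step~3 give $\cL^*g\to0$ in $L^1$. Also $g\to\rho$ and $\nabla_xg\to\nabla_x\rho$ in $L^1$. Therefore
\begin{equation}\label{duhamel}
S^\delta(t,0)\rho-\rho=\delta\int_0^tS^\delta(t,t')\big[\rho\,B\cdot f(t')\big]\,dt' .
\end{equation}
For $\delta=0$, this shows that $\rho$ is invariant. Doob's theorem then gives convergence to equilibrium.

As $\delta\to0$, the perturbed transition probabilities from each point converge in total variation. This follows from Girsanov's theorem up to the exit time from a large compact set, together with Step~3. Thus $S^\delta\to S^0$ strongly on $L^1$. Dividing \eqref{duhamel} by $\delta$ and integrating over $y$ proves (d), with the response $\tilde r$ of the model in place of $r$.

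\emph{Step 5: the response is exact.} The coefficients of $\cL^{(j)}$ converge locally in $C^\infty$ to those of $\cL$, and the limit does not explode. Hence the laws of the diffusions converge from each starting point. By dominated convergence, for bounded continuous $A$,
\[
\int A\,r_j(t)\,p\,dx\to\int A\,\tilde r(t)\,p\,dx .
\]
On the other hand, $r_j\to r$ by \eqref{errorbound}. Thus $\tilde r=r$. Finally, map $y\in(0,1)$ diffeomorphically onto $\R$. This changes neither the resolved process, nor the forcing, nor the values of the score.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The response of the system belongs to $\cR_q$, so Proposition~\ref{prop:exact} gives (a) and (d). To obtain (b) and (c), we choose the first block differently. Apply Proposition~\ref{prop:block} to the path space of the system itself, with $\xi=s(z(0))$. Take $T$ large, and then take the tolerance and $\kappa_1$ small. By \eqref{fejerconv} and Lemma~\ref{lem:comp}(ii), we can ensure that
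\[
\|e_1\|_*\le w_2,\qquad \|s_1\|_q\le\|s\|_q+w .
\]
The remaining blocks are chosen as before. By \eqref{blockbounds} and \eqref{errorbound}, $\|s_j\|_q\le C_2$ for $j\ge2$, where $C_2$ does not depend on $w$. Then \eqref{scorebound} gives $\|\tilde s\|_q^q\le(\|s\|_q+w)^q+C_2^qw$, which proves (b) for small $w$.

For (c), we may assume that all the times lie in $[0,t_*]$. The renewal process agrees with the system on this interval with probability $1-t_*/T$. Hence the first block reproduces the listed statistics as accurately as we wish. Choose each $\kappa_j$ so small that it changes the contribution of paths starting in the first block by less than $2^{-j-2}\eps$. These contributions converge to that of the final model, as in Step~5. All other starting points have total mass $w$. This proves (c) for small $w$.
\end{proof}

\subsection{The attainable responses}

By Lemma~\ref{lem:comp}(i) and Proposition~\ref{prop:exact}, the responses of $q$-systems with marginal $p$ are exactly the curves $r\in\cR_q$ with $r(0)=\bar B$. It remains to make this condition explicit.

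\begin{proof}[Proof of Theorem~\ref{thm:char}]
(a) We must show that $\cR_1$ consists of all continuous curves in $L_0^1$ that tend to zero. One inclusion follows from $\sup_t\|r(t)\|_1\le\|r\|_*$. For the other we may treat each component separately.

First let $r\ne0$ be a finite sum of terms $\chi(t)g(x)$, where $\chi\in C_c^\infty([0,\infty))$ and $g$ is bounded with mean zero. Put $2M=\sup_t\|r(t)\|_1$, and define the probability densities
\[
p_{\pm1}(t)=\frac pM\Big(r(t)_\pm+M-\tfrac12\|r(t)\|_1\Big),\qquad
p_0(t)=\frac{p-\eta\,p_1(t)-\eta\,p_{-1}(t)}{1-2\eta}.
\]
Here $\eta>0$ is small enough that $p_0\ge0$. Choose $T$ such that $r$ is supported in $[0,T)$, and let $0<h<T$. Consider a renewal process whose label consists of a uniform variable and an index $\iota\in\{1,-1,0\}$ with probabilities $\eta,\eta,1-2\eta$. Use the uniform variable to give $X$ the conditional density $p_\iota(\theta)$. Then $X$ has density $p$. The variable
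\[
\beta=\frac{\iota MT}{\eta h}\,\one_{\{\theta<h\}}
\]
has mean zero for each $\theta$, and $\|\beta\|_1=2M$. Its response is $h^{-1}\int_0^hr(t+\theta)\,d\theta$, which lies in $\cD$ and tends to $r$ uniformly as $h\to0$.

Such finite sums are uniformly dense among continuous curves that tend to zero. So each such curve $r$ is uniformly within $\eps$ of some $r'\in\cD$ with $\|r'\|_*\le\sup_t\|r(t)\|_1+\eps$. Repeating this with the remainders writes $r$ as a series in $\cD$ that converges absolutely in $\|\cdot\|_*$. Thus $r\in\cR_1$.

(b) Suppose that $k$ satisfies the two conditions. Choose a mean-zero $A^\sharp\in L^2(p;\R^l)$ with $\E_p[A(A^\sharp)^\top]=I$, and put
\[
r(t)=e^{-t}\bar B+\big(k(t)-e^{-t}k(0)\big)^\top A^\sharp .
\]
Then $r(0)=\bar B$ and $\E_p[A\,r(t)^\top]=k(t)$. The curve $r$ is a finite sum of terms $\chi(t)g(x)$, where $g\in L_0^2$ and $\chi$ is a real Fourier transform of an integrable function. Such a $\chi$ is a limit of $C_c^\infty$ functions in $\|\cdot\|_W$. By Lemma~\ref{lem:norm}(i), $r\in\cR_2$.

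Conversely, write $r\in\cR_2$ as $\sum_jr_j$ with $r_j\in\cD$ and $\sum_j\|r_j\|_*<\infty$. Apply the spectral theorem to a representation of $r_j$. It shows that each entry of $\E_p[A\,r_j(t)^\top]$ is, for $t\ge0$, the Fourier transform of a measure $\mu_j$ of total variation at most $2\|A\|_2\|r_j\|_*$. The same entry extends to a function in $C_c^\infty(\R)$. Hence $\mu_j$ differs from an integrable function by a measure whose transform vanishes on a half-line. By the theorem of F. and M. Riesz, $\mu_j$ is absolutely continuous, and so is $\sum_j\mu_j$.
\end{proof}

\section{Concluding discussion}

We have shown that, for the systems of Definition~\ref{def:system} and finitely many bounded forcing fields, there is no information barrier at first order once the model may use a single latent variable and arbitrary smooth coefficients. The equilibrium density and the response of all bounded resolved observables can be matched together. A barrier found in a family with a latent variable therefore comes from the form of its coefficients, and not from its dimension.

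The result also bears on the fitting strategy of \cite{hlz,zhl}. The marginal linear response used in \cite{zhl} is $\Pi P_t\bar B$ in our notation. By Lemma~\ref{lem:comp} and Proposition~\ref{prop:exact}, it too can be matched exactly. In the other direction, even perfect knowledge of $p$ and $r$ can never show that a system has more than one latent variable.

Several limitations should be noted. The construction is not a numerical method. Its coefficients oscillate rapidly, its noise is multiplicative and not uniformly elliptic, and we have no estimate of the range of $\delta$ in which the linear approximation is accurate. The kernels agree for all $t$, but Theorem~\ref{thm:main}(d) concerns each fixed $t$ and says nothing about the perturbed steady state. The model also depends on the chosen forcing fields. We do not know whether one model can reproduce the response to all fields $c(x)$, or how the best accuracy depends on the number of latent variables when the derivatives of the coefficients are constrained.

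\section*{Appendix A: Proof of Lemma~\ref{lem:score}}

The function $\xi-\bar s$ has mean zero on each fibre $\{x\}\times(0,1)$. By approximation in $L^q$, we may assume that it vanishes except above finitely many disjoint cubes $K\subset\R^n$, and that above each cube it is a mean-zero step function of $y$ alone. We treat one cube. Let $\nu$ be the law of this step function. Constants below may depend on $\nu$.

For each $\eta>0$ there is a smooth $\mathbb Z^n$-periodic function $F$ with $|\nabla F|\le C$, such that $\nabla F$ equals each atom $a$ of $\nu$ on an open subset of the unit cell of measure at least $\nu(\{a\})-\eta$. This is the usual lamination. The measure $\nu$ is obtained from $\delta_0$ by finitely many splittings $a=\lambda a_1+(1-\lambda)a_2$. Start with $F=0$. On an open set where $\nabla F=a$, add
\[
\gamma\,\chi(z)\,\psi\big((a_1-a_2)\cdot z/\gamma\big).
\]
Here $\chi$ is a cutoff equal to one on most of the set, and $\gamma$ is small. The function $\psi$ is smooth and periodic with $|\psi'|\le1$, and $\psi'$ equals $1-\lambda$ and $-\lambda$ on fractions of the period close to $\lambda$ and $1-\lambda$. This carries out one splitting.

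Let $v=(1,M,\dots,M^{n-1})$ with $M$ a large integer. For each nonzero $k\in\mathbb Z^n$, we have $k\cdot v\neq0$ when $M$ is large. Hence the curves $y\mapsto z+yv$, $0\le y\le1$, become equidistributed on the torus, uniformly in $z$. We can therefore arrange that, for all $z$ and all atoms $a$,
\[
\big|\{y:\nabla F(z+yv)=a\}\big|\ge\nu(\{a\})-2\eta,\qquad \Big|\int_0^1\nabla F(z+yv)\,dy\Big|\le\eta .
\]

Choose $h\in C_c^\infty(0,1)$ with $0\le h\le1$ and $h=1$ outside a set of measure $\eta$. Choose $\chi_K\in C_c^\infty(K)$ in the same way. Define
\[
H(z,y)=h(y)\Big(F(z+yv)-\frac{\int h(y')F(z+y'v)\,dy'}{\int h(y')\,dy'}\Big),\qquad
\rho=p(x)\big(1-\gamma\chi_K(x)H(x/\gamma,y)\big).
\]
Since $\int H\,dy=0$, the density $\rho$ is admissible for small $\gamma$. Its conditional density on each fibre is $1+O(\gamma)$, and
\[
s-\bar s=\chi_K(x)\,\nabla_zH(x/\gamma,y)+O(\gamma).
\]
Take $\gamma$ sufficiently small. Then $s-\bar s$ is bounded independently of $\eta$. On each fibre where $\chi_K=1$, it lies within $O(\eta)$ of each atom $a$ on a set of conditional probability at least $\nu(\{a\})-O(\eta)$.

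Trim these sets and complete them, in increasing order of $y$, to a partition of the fibre with probabilities exactly $\nu(\{a\})$. Map each part monotonically, preserving measure, onto the corresponding level set of $\xi-\bar s$. On the remaining fibres use the conditional distribution function. These operations are measurable in $x$. They define an isomorphism $\sigma$ with $\|s-\xi\circ\sigma\|_q=O(\eta^{1/q})$. \qed

\section*{Appendix B: Proof of Lemma~\ref{lem:dyn}}

We use two published results.
\begin{itemize}
\item Any two smooth positive probability densities on $\R^d$ are related by a diffeomorphism \cite{gs}.
\item For $d\ge2$, every measure-preserving map of the cube $(0,1)^d$ is a limit in measure of smooth volume-preserving diffeomorphisms \cite{bg}.
\end{itemize}
Here $d=n+1\ge2$. By the Trotter--Kato theorem, strong convergence of our semigroups for each $t$ is equivalent to locally uniform strong convergence. This convergence is metrizable, so we may take successive limits.

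By the first result, $(\Omega,\rho)$ is diffeomorphic, as a measured space, both to the unit cube and to $\R^{d}$ with the Gaussian measure. In the Gaussian picture, use polar coordinates in the first two variables, and then apply distribution functions to the radius and to the other variables. This identifies an open subset of $\Omega$ of full measure with $(\R/T\mathbb Z)\times(0,1)^n$, carrying the uniform measure. Let $Q^0_t$ be the semigroup \eqref{renewal} in these coordinates $(\theta,\zeta)$.

We first approximate $Q_t^0$. Let $K$ be an open cube with closure in $(0,1)^n$. Choose $\phi,\chi\in C_c^\infty((0,1)^n)$ such that $\phi$ is positive on $K$ and zero elsewhere, and $\chi=1$ on $K$. For a smooth periodic $h$, consider the block with
\[
V_0=\chi(\zeta)\,\partial_\theta,\qquad V_i=h(\theta)\phi(\zeta)\,\partial_{\zeta_i},\quad i=1,\dots,n .
\]
The set $\{\zeta\in K\}$ is invariant. On it the semigroup is
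\[
P_tg(\theta,\cdot)=\exp\Big(\Big[\int_{\theta-t}^\theta h^2\Big]\,\nabla\cdot\phi^2\nabla\Big)\,g(\theta-t,\cdot).
\]
By Doob's theorem, $\exp(H\,\nabla\cdot\phi^2\nabla)$ converges strongly to the average over $K$ as $H\to\infty$. Let the support of $h$ shrink to $\theta=0$ while $\int h^2\to\infty$, and then let $K$ exhaust $(0,1)^n$. The limit is $Q_t^0$.

Every atomless standard probability space is isomorphic to $(0,1)^n$. Hence the given semigroup has the form $J_\sigma Q_t^0J_\sigma^{-1}$, where $J_\sigma g=g\circ\sigma$ and $\sigma$ is an automorphism of $(\Omega,\rho)$. By the second result, there are $\rho$-preserving diffeomorphisms $\Phi_k\to\sigma$ in measure. The invertible isometries $J_{\Phi_k}$ converge strongly to $J_\sigma$, and so their inverses converge strongly as well. Thus $J_{\Phi_k}Q_t^0J_{\Phi_k}^{-1}$ converges to the given semigroup. Conjugating a block by a $\rho$-preserving diffeomorphism gives another block, which completes the proof. \qed

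\end{document}
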